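# On the Box Structure of Clarke Subdifferentials in the (A, η, m)-Monotonicity Framework with a Differentiable Kernel

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f$ be a locally Lipschitz function on a real Hilbert space whose Clarke subdifferential is $m$-relaxed $\eta$-monotone. We determine the possible shapes of $\partial f(a)$ when the kernel $\eta$ has an invertible derivative $C$ at $a$. The set must be a box with respect to the real spectrum of $C^*$, and every such box occurs for the linear kernel $C(x-y)$. If the derivative is strict and has no real spectrum, then $f$ is of class $C^{1,\alpha}$ near $a$. Further, let $\eta$ be Lipschitz with locally Lipschitz derivative, let $A$ be continuous and $r$-strongly $\eta$-monotone, and let $\rho>0$ satisfy $\rho m<r$. Then $A+\rho\,\partial f$ is onto exactly when the derivative of $\eta$ is invertible at one point. This always holds if $A$ is a gradient.

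**Keywords:** $(A,\eta,m)$-Monotonicity; Clarke Subdifferential; Spectral Box; Hölder Regularity; Range Condition

## 1. Introduction

The $(A,\eta,m)$-maximal monotone operators of Lan [1] are defined by a monotonicity inequality, in which a kernel $\eta(x,y)$ replaces $x-y$, and by the range condition $R(A+\rho M)=H$. Li [2] studied over-relaxed proximal point algorithms for this class and gave two examples. One is minimization over a box. The other, taken from Agarwal and Verma [3], is the operator $A+\partial f$, where $f$ is locally Lipschitz and

$$\langle u-v,\eta(x,y)\rangle\ge -m\|x-y\|^2,\qquad u\in\partial f(x),\ v\in\partial f(y). \tag{1}$$

The maximality of this operator is asserted in [2, Example 2.1], but the range condition is not verified there.

Condition (1) is well understood for two kernels. For $\eta(x,y)=x-y$, it says that $f+\frac m2\|\cdot\|^2$ is convex [4], and $\partial f(a)$ can be any nonempty bounded closed convex set. For the kernel $\operatorname{diag}(I,-I)(x-y)$, it leads to saddle functions, whose subdifferentials are products of two convex sets [5]. For other kernels, related conditions have been linked to invexity under additional identities on $\eta$ [6]. Kernels of the form $g(x)-g(y)$ appear in recent proximal methods [7].

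On the other hand, surjectivity theorems for nonmonotone operators usually require differentiability of the operator [8], or compactness or weak continuity conditions [9].

The purpose of this paper is to answer the following question for differentiable kernels:

*What kind of nonsmoothness does (1) allow, and when does it imply the range condition?*

The answer connects the two examples of [2]: the values of $\partial f$ are themselves boxes, with axes determined by the kernel. To our knowledge, no such description was known beyond the two classical cases above.

**Example 1.1.** On $\mathbb R^2$, take $A=I$ and $\eta(x,y)=\operatorname{diag}(1,2)(x-y)$. The function $|x_1|+|x_2|$ satisfies (1). By Theorem 3.1, every value of every subdifferential satisfying (1) is a rectangle, possibly degenerate, with sides parallel to the axes. This excludes $\|x\|$, $|x_1+x_2|$ and $\max\{0,x_1,x_2\}$ for every $m$. If the diagonal matrix is replaced by a rotation through any angle in $(0,\pi/2)$, then no nondifferentiable function satisfies (1).

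## 2. Preliminaries

Throughout, $H$ is a real Hilbert space and $L(H)$ is its algebra of bounded linear operators. The real part of the spectrum of $T\in L(H)$, meaning its intersection with $\mathbb R$, is denoted by $\Sigma(T)$. Thus $\Sigma(T^*)=\Sigma(T)$.

**Definition 2.1.** ([1,2]) Let $\tau,r>0$ and $m\ge0$.

i) $\eta:H\times H\to H$ is *$\tau$-Lipschitz* if $\|\eta(x,y)\|\le\tau\|x-y\|$.

ii) $A:H\to H$ is *$r$-strongly $\eta$-monotone* if $\langle A(x)-A(y),\eta(x,y)\rangle\ge r\|x-y\|^2$.

iii) $M:H\to2^H$ is *$m$-relaxed $\eta$-monotone* if (1) holds with $M$ in place of $\partial f$. It is *$(A,\eta,m)$-maximal monotone* if, in addition, $R(A+\rho M)=H$ for all $\rho>0$.

**Definition 2.2.** i) $\eta$ has *derivative* $C\in L(H)$ at $a$ if $\eta(a+\varepsilon h,a)/\varepsilon\to Ch$ as $\varepsilon\downarrow0$, for every $h\in H$.

ii) The derivative is *strict* if $\|\eta(x,y)-C(x-y)\|=o(\|x-y\|)$ as $x,y\to a$.

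iii) $\eta$ is *regular* if there is a locally Lipschitz map $C:H\to L(H)$ such that every point has a neighborhood on which, for some constant $L$,

$$\|\eta(x,y)-C(y)(x-y)\|\le L\|x-y\|^2. \tag{2}$$

A $C^1$ kernel with $\eta(x,x)=0$ has a strict derivative at every point. It is regular if its derivative is locally Lipschitz.

**Definition 2.3.** Let $T\in L(H)$. A nonempty bounded closed convex set $K$ is a *$T$-box* if

$$v+p(T)(u-v)\in K$$

for all $u,v\in K$ and all real polynomials $p$ with $0\le p\le1$ on $\Sigma(T)$.

For example, every order interval of $L^2[1,2]$ is a box for multiplication by the independent variable. The notion is related to the decomposable sets of Hiai and Umegaki [10] and to the multipliers of Alfsen and Effros [11].

For a nonempty bounded closed convex set $K$, write

$$\sigma(y)=\max_{u\in K}\langle u,y\rangle,\qquad F(y)=\{u\in K:\langle u,y\rangle=\sigma(y)\}.$$

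Then $\sigma'(y;w)=\max_{u\in F(y)}\langle u,w\rangle$, and this is upper semicontinuous in $y$. Along a Lipschitz curve $y(s)$, for almost every $s$,

$$(\sigma\circ y)'(s)=\langle u,\dot y(s)\rangle\quad\text{for all }u\in F(y(s)). \tag{3}$$

Indeed, $\sigma(y(\cdot))-\langle u,y(\cdot)\rangle$ has a minimum at $s$.

Call a multivalued map on an open set *upper continuous* if it is locally bounded, has nonempty closed convex values, and has a sequentially closed graph in the norm × weak topology. We use the following standard facts.

- The Clarke subdifferential of a locally Lipschitz function is upper continuous, with support function $f^\circ(x;\cdot)$. Along a Lipschitz curve, $(f\circ x)'(s)\in\langle\partial f(x(s)),\dot x(s)\rangle$ almost everywhere [12].
- By Lebourg's theorem, $f(y)-f(x)\in\langle\partial f(z),y-x\rangle$ for some $z\in[x,y]$ [12].
- A maximal monotone operator $W$ is upper continuous on the interior of its domain. By Minty's theorem, $(I+sW)^{-1}$ is everywhere defined and nonexpansive for $s>0$ [13].

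**Lemma 2.1.** If $V$ is monotone and upper continuous on an open set $U$, then every monotone extension $W$ of $V$ agrees with $V$ on $U$.

*Proof.* This is Minty's argument. Let $x\in U$, $w\in W(x)$ and $h\in H$. For $v_n\in V(x+h/n)$ we have $\langle v_n-w,h\rangle\ge0$. A weak cluster point $v\in V(x)$ therefore satisfies $\langle v,h\rangle\ge\langle w,h\rangle$. By separation, $w\in V(x)$. $\square$

**Lemma 2.2.** Let $K$ be nonempty, bounded, closed and convex, and let $T\in L(H)$.

1) $K$ is a $T$-box if and only if, for some $t>0$,

$$\sigma(y+tT^*y)+\sigma(y-tT^*y)\le2\sigma(y),\qquad y\in H. \tag{4}$$

2) If $T$ is invertible, then the $T$-boxes and the $T^{-1}$-boxes coincide.

3) If $\Sigma(T)$ is finite, then the $T$-boxes are the sets $v+\sum_{\lambda\in\Sigma(T)}K_\lambda$, where each $K_\lambda\subset\ker(T-\lambda I)$ is nonempty, bounded, closed and convex. If $\Sigma(T)$ is empty, they are the singletons.

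*Proof.* 1) Call $P\in L(H)$ *admissible* if $PK+(I-P)K\subset K$. The admissible operators form a closed convex set containing $0$ and $I$. By comparison of support functions, (4) says that $P=\frac12(I+tT)$ is admissible. This holds for a $T$-box whenever $t\|T\|\le1$.

Conversely, let this $P$ be admissible. By convexity we may decrease $t$, so assume that $\Sigma(T)\subset E=[-1/t,1/t]$. Fix $u,v\in K$ and put $d=u-v$. If $Q_0$ and $Q_1$ are admissible, then so is $PQ_1+(I-P)Q_0$, since

$$v+\big(PQ_1+(I-P)Q_0\big)d=P(v+Q_1d)+(I-P)(v+Q_0d).$$

By induction, $\sum_{j=0}^nc_j\binom njP^j(I-P)^{n-j}$ is admissible for all $c_j\in[0,1]$. The Bernstein polynomials of a polynomial $p$ have degree at most $\deg p$ and converge to $p$. Hence $p(T)$ is admissible whenever $0\le p\le1$ on $E$.

Applying this to $(1\pm p)/2$ and using homogeneity, we obtain

$$\|p(T)d\|\le\operatorname{diam}K\cdot\max_E|p|$$

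for every polynomial $p$. Thus $p\mapsto p(T)d$ extends to a bounded linear map $\Lambda:C(E)\to H$. It satisfies $\Lambda(\lambda q)=T\Lambda q$, where $\lambda$ is the variable, and $v+\Lambda q\in K$ whenever $0\le q\le1$ on $E$.

Let $\mu\in E\setminus\Sigma(T)$, and choose $\delta>0$ with $\delta\|(T-\mu I)^{-1}\|<1$. If $q$ is supported in $[\mu-\delta,\mu+\delta]$, then

$$\|\Lambda q\|=\big\|(T-\mu I)^{-n}\Lambda\big((\lambda-\mu)^nq\big)\big\|\le\|\Lambda\|\,\|q\|_\infty\big(\delta\|(T-\mu I)^{-1}\|\big)^n\to0.$$

By a partition of unity and uniform approximation, $\Lambda q=0$ for every $q$ vanishing on $\Sigma(T)$. If $0\le q\le1$ on $\Sigma(T)$, we can therefore truncate $q$ to $[0,1]$ without changing $\Lambda q$, and so $v+\Lambda q\in K$. In particular, $K$ is a $T$-box.

2) Let $K$ be a $T$-box, and choose $j\in C(E)$ with $j(\lambda)=1/\lambda$ on $\Sigma(T)$. Then $T\Lambda j=\Lambda1=d$. Taking $q=(1+t'j)/2$ with $0<t'\le1/\|T^{-1}\|$ shows that $\frac12(I+t'T^{-1})$ is admissible. By 1), $K$ is a $T^{-1}$-box. The converse follows by symmetry.

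3) Let $K$ be a $T$-box and fix $v\in K$. Polynomials vanishing on $\Sigma(T)$ annihilate $K-K$. Let $\ell_\lambda$ be the Lagrange polynomials of $\Sigma(T)$. Then $K_\lambda=\ell_\lambda(T)(K-v)$ lies in $\ker(T-\lambda I)$, and $K\subset v+\sum K_\lambda$.

Definition 2.3 with $p=\ell_\lambda$ lets us replace the $\lambda$-component of a point of $K$ by that of any other point of $K$. Hence equality holds. Conversely, such a sum is a box because $p(T)$ acts on $K_\lambda$ as the scalar $p(\lambda)$. $\square$

By a *loop* we mean a Lipschitz curve $y:\mathbb R\to H$ with integrable derivative such that $y(s)\to0$ as $s\to\pm\infty$.

**Lemma 2.3.** Let $K$ be as in Lemma 2.2 and let $B\in L(H)$. If

$$\int_{\mathbb R}\sigma'\big(y(s);B\dot y(s)\big)\,ds\ge0 \tag{5}$$

for every loop $y$, then $K$ is a $B^*$-box.

*Proof.* Fix $t>0$ with $t\|B\|<1/2$, so that $\|(I\pm tB)^{-1}-I\|<1$. For $y_0\in H$, define

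$$y(s)=\begin{cases}\exp\!\big(-s(I+tB)^{-1}\big)y_0,&s\ge0,\\[2pt] \exp\!\big(s(I-tB)^{-1}\big)y_0,&s\le0.\end{cases}$$

This loop decays exponentially at both ends, and

$$\int_0^\infty y\,ds=y_0+tBy_0,\qquad\int_{-\infty}^0y\,ds=y_0-tBy_0.$$

Moreover, $tB\dot y=-y-\operatorname{sgn}(s)\dot y$ for $s\ne0$. By (3), almost everywhere,

$$t\,\sigma'(y;B\dot y)=-\sigma(y)-\operatorname{sgn}(s)(\sigma\circ y)'.$$

We integrate, and use (5) and the sublinearity of $\sigma$:

$$0\le2\sigma(y_0)-\int_{\mathbb R}\sigma(y)\,ds\le2\sigma(y_0)-\sigma(y_0+tBy_0)-\sigma(y_0-tBy_0).$$

This is (4) with $T=B^*$. $\square$

**Remark 2.1.** For smooth $\sigma$, condition (5) would say that $B^*\nabla\sigma$ is a gradient. Smooth solutions of this system in $\mathbb R^l$ were classified by Jodeit and Olver [14]. Lemma 2.3 deals with nonsmooth support functions and arbitrary spectra.

## 3. Structure and Solvability

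We first describe the values of $\partial f$, and then turn to the range condition.

**Theorem 3.1.** Let $C\in L(H)$ be invertible.

1) Suppose that $\eta$ has derivative $C$ at $a$, and that $f$ is Lipschitz and satisfies (1) near $a$. Then $\partial f(a)$ is a $C^*$-box.

2) For every $C^*$-box $K$, there is a Lipschitz function $f$ on $H$ with $\partial f(0)=K$ that satisfies (1) with $\eta(x,y)=C(x-y)$ and $m=0$.

*Proof.* 1) Put $K=\partial f(a)$ and $B=C^{-1}$. We claim that

$$\limsup_{\varepsilon\downarrow0}f^\circ(a+\varepsilon h;w)\le\sigma'(Ch;w),\qquad h,w\in H. \tag{6}$$

Choose $\varepsilon_n\downarrow0$ and $u_n\in\partial f(a+\varepsilon_nh)$ such that $\langle u_n,w\rangle$ tends to the left side. We may assume that $u_n\rightharpoonup u\in K$. For every $k\in K$, (1) gives

$$\big\langle u_n-k,\ \eta(a+\varepsilon_nh,a)/\varepsilon_n\big\rangle\ge-m\varepsilon_n\|h\|^2.$$

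In the limit, $\langle u-k,Ch\rangle\ge0$. Thus $u\in F(Ch)$, which proves (6).

Let $y$ be a loop and put $h=By$. For small $\varepsilon$, the curve $a+\varepsilon h$ stays in a ball on which $f$ is Lipschitz. Therefore

$$0=\frac1\varepsilon\int_{\mathbb R}\frac d{ds}f(a+\varepsilon h)\,ds\le\int_{\mathbb R}f^\circ(a+\varepsilon h;\dot h)\,ds.$$

The last integrand is bounded in absolute value by a fixed multiple of $\|\dot h\|$. Fatou's lemma and (6) now give (5). By Lemma 2.3, $K$ is a $B^*$-box, and by Lemma 2.2 it is a $C^*$-box.

2) The set $K$ is also a $(C^{-1})^*$-box. Hence, for some $t>0$ and all $x$,

$$\sigma(Cx+tx)+\sigma(Cx-tx)\le2\sigma(Cx).$$

If $k\in F(Cx)$, the two numbers $\langle k,Cx\pm tx\rangle$ add up to $2\sigma(Cx)$. It follows that $F(Cx)\subset F(Cx+tx)$. Define

$$f(x)=\frac{\sigma(Cx+tx)-\sigma(Cx)}t.$$

This function is Lipschitz and positively homogeneous. Applying (3) to both terms, we find that for almost every $s$,

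$$\frac d{ds}f(x+sw)=\langle k,w\rangle\quad\text{for all }k\in F(C(x+sw)).$$

The upper semicontinuity of $\sigma'(\cdot\,;w)$ gives $f^\circ(x;w)\le\sigma'(Cx;w)$, that is, $\partial f(x)\subset F(Cx)$. Since $F$ is monotone, (1) holds with $m=0$. Also, $\partial f(0)\subset K$.

By homogeneity and upper continuity, $\partial f(x)\subset\partial f(0)$ for every $x$. As $C$ is onto, $\partial f(0)$ meets every set $F(y)$. Its support function is therefore $\sigma$, and $\partial f(0)=K$. $\square$

**Corollary 3.1.** Assume the hypotheses of Theorem 3.1, part 1).

i) If $C$ has no real spectrum, then $\partial f(a)$ is a singleton.

ii) If $H=\mathbb R^l$ and the real eigenvalues of $C$ are simple, then $\partial f(a)$ is a parallelotope, possibly degenerate, with edges along eigenvectors of $C^*$.

iii) If $\partial f(a)$ is a ball of positive radius, then $C$ is a multiple of $I$.

*Proof.* Lemma 2.2 gives i) and ii). In case iii), (4) reads $\|y+tCy\|+\|y-tCy\|\le2\|y\|$. This is the equality case of the triangle inequality, so every nonzero $y$ is an eigenvector of $C$. $\square$

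For a strict derivative, conclusion i) improves to a regularity theorem.

**Theorem 3.2.** Let $C\in L(H)$ have no real spectrum. There is $\alpha>0$, depending only on $C$, with the following property. If $\eta$ has strict derivative $C$ at $a$, and $f$ is Lipschitz and satisfies (1) near $a$, then $f$ is of class $C^{1,\alpha}$ near $a$.

*Proof.* Let $U$ be the open unit ball. We first show that there is $\delta\in(0,1/4]$ such that every $1$-Lipschitz function $\phi$ on $U$ with

$$\langle u-v,C(x-y)\rangle\ge-\delta,\qquad u\in\partial\phi(x),\ v\in\partial\phi(y), \tag{7}$$

satisfies $\operatorname{diam}\partial\phi(\delta U)\le1/2$.

Otherwise there are counterexamples $\phi_n$ with $\delta_n\to0$ and $\phi_n(0)=0$. Take the Hilbert space ultrapower $\hat H$ along a free ultrafilter on $\mathbb N$, and let $\hat U$ be its open unit ball. The induced operator $\hat C$ has no real spectrum, because the inverses of $C-\lambda I$ also pass to $\hat H$. In particular, $\hat C$ is invertible.

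The formula $\hat\phi([x_n])=\lim\phi_n(x_n)$ defines a Lipschitz function on $\hat U$. Let $G(x)$ consist of all classes $[u_n]$ with $u_n\in\partial\phi_n(x_n)$, $x_n\in U$ and $[x_n]=x$. Then $\hat C^*G$ is monotone with domain $\hat U$, and $G(0)$ contains two distinct points.

Let $W$ be a maximal monotone extension of $\hat C^*G$. The map $G_1=(\hat C^*)^{-1}W$ is upper continuous on $\hat U$. Lebourg's theorem for the $\phi_n$ gives

$$\hat\phi(y)-\hat\phi(x)\in\langle G(z),y-x\rangle\quad\text{for some }z\in[x,y].$$

Hence $\hat\phi^\circ(x;h)\le\max\langle G_1(x),h\rangle$, so $\partial\hat\phi\subset G_1$. Thus $\hat C^*\partial\hat\phi$ is monotone, and Lemma 2.1 yields $\partial\hat\phi=G_1\supset G$ on $\hat U$. But Corollary 3.1, applied to the kernel $\hat C(x-y)$, says that $\partial\hat\phi(0)$ is a singleton. This contradiction proves that $\delta$ exists.

Next, choose $\varepsilon_0>0$ such that on $a+2\varepsilon_0U$ the function $f$ is Lipschitz, (1) holds, and

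$$\|\eta(x,y)-C(x-y)\|\le\tfrac\delta4\|x-y\|.$$

For $b\in a+\varepsilon_0U$ and $0<\varepsilon\le\varepsilon_0$, put

$$d(\varepsilon)=\operatorname{diam}\partial f(b+\varepsilon U),\qquad D=d(\varepsilon)+8(m+1)\varepsilon/\delta.$$

Take $u_0\in\partial f(b)$. The function

$$\phi(h)=\frac{f(b+\varepsilon h)-\varepsilon\langle u_0,h\rangle}{\varepsilon D}$$

is $1$-Lipschitz on $U$. For this $\phi$, the left side of (7) is at least $-4m\varepsilon/D-\delta/2\ge-\delta$. Consequently,

$$d(\delta\varepsilon)\le\tfrac12d(\varepsilon)+4(m+1)\varepsilon/\delta.$$

Since $2\delta<1$, the sequence $2^nd(\delta^n\varepsilon_0)$ is bounded, uniformly in $b$. Thus $d(\varepsilon)=O(\varepsilon^\alpha)$ with $\alpha=\log2/\log(1/\delta)$. So $\partial f$ is single-valued and $\alpha$-Hölder near $a$. By Lebourg's theorem, it is the Fréchet gradient of $f$. $\square$

**Remark 3.1.** 1) It is essential that the operator be a subdifferential. For any nonempty bounded closed convex $K$, the operator $M(x)=F(Cx)$ is $\eta$-monotone for the kernel $C(x-y)$, and $M(0)=K$.

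2) The exponent in Theorem 3.2 must depend on $C$. Let $C$ be the rotation of $\mathbb R^2$ through $\theta\in(0,\pi/2)$, and let $f(x)=\|x\|^{1+\beta}$ with $\beta=\tan^2(\theta/2)$. Away from the origin, the Hessian $S$ is positive with eigenvalue ratio $\beta$. By the Kantorovich inequality, the angle between $w$ and $Sw$ is at most $\pi/2-\theta$. Hence $\langle Sw,Cw\rangle\ge0$, and (1) holds with $m=0$.

3) In the plane, this kind of regularity is familiar from quasiregular mappings. Kovalev [15] obtained related regularity in Hilbert spaces when the angle between $u-v$ and $x-y$ is uniformly acute. Theorem 3.2 does not assume that $\partial f$ is monotone.

Lemma 2.3 also determines the bounded feasible sets that are compatible with a linear kernel.

**Theorem 3.3.** Let $\eta(x,y)=C(x-y)$ with $C\in L(H)$ and $\Sigma(C)\subset[0,\infty)$. Let $\Omega$ be nonempty, bounded, closed and convex, and let $m\ge0$. The normal cone operator $N_\Omega$ is $m$-relaxed $\eta$-monotone if and only if $\Omega$ is a $C$-box.

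*Proof.* Put $K=\Omega$, so that $n\in N_\Omega(x)$ means $x\in F(n)$. Suppose that $N_\Omega$ is $m$-relaxed $\eta$-monotone. Compare $sn\in N_\Omega(x)$ with $0\in N_\Omega(x')$ and let $s\to\infty$. This gives

$$\langle n,C(x-x')\rangle\ge0,\qquad x'\in\Omega,\ n\in N_\Omega(x). \tag{8}$$

Thus $F(n)\subset F(C^*n)$. Along any loop, (3) gives $\sigma'(y;C^*\dot y)=\frac d{ds}\sigma(C^*y)$ almost everywhere, and the integral is zero. By Lemma 2.3 with $B=C^*$, $\Omega$ is a $C$-box.

Conversely, let $\Omega$ be a $C$-box and let $R>\|C\|$. Then $x+C(x'-x)/R\in\Omega$ for all $x,x'\in\Omega$, which implies (8). Adding the inequalities (8) at $x$ and at $x'$ proves $\eta$-monotonicity. $\square$

For a diagonal matrix $C$ with distinct positive entries, these feasible sets are exactly the bound constraints of [2, Example 1.1].

We now show that, for regular kernels, the invertibility assumed in Theorem 3.1 is equivalent to the range condition.

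**Theorem 3.4.** Let $\eta$ be regular and $\tau$-Lipschitz. Let $A$ be continuous and $r$-strongly $\eta$-monotone. Let $f$ be locally Lipschitz on $H$ and satisfy (1), and let $\rho>0$ with $\rho m<r$. The following are equivalent:

a) $R(A+\rho\,\partial f)=H$;

b) $C(x)$ is invertible for every $x$;

c) $C(x)$ is invertible for some $x$.

If $A$ is the gradient of a $C^1$ function, then no $C(x)$ has spectrum on the imaginary axis, and a)–c) hold.

*Proof.* First, fix $a\in H$, write $C=C(a)$, and put

$$\omega(\varepsilon)=\sup_{\|h\|\le\varepsilon}\|A(a+h)-A(a)\|.$$

Choose $\varepsilon>0$ so small that (2) holds on the closed ball of radius $\varepsilon$ about $a$ and $L\omega(\varepsilon)\le r/4$. Let $\beta\in\mathbb R$, and let $z$ be a unit vector of the complexification of $H$. Put

$$h(\theta)=\operatorname{Re}(e^{i\theta}z),\qquad\delta=\|(C-i\beta I)z\|.$$

Then $\|h\|\le1$, the mean of $\|h\|^2$ over $[0,2\pi]$ is $1/2$, and $\|Ch-\beta h'\|\le\delta$. Strong $\eta$-monotonicity gives

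$$r\varepsilon\|h\|^2\le\beta\langle A(a+\varepsilon h)-A(a),h'\rangle+\omega(\varepsilon)(\delta+L\varepsilon).$$

The first term on the right has mean zero if $\beta=0$ or if $A$ is a gradient. In either case,

$$\omega(\varepsilon)\,\|(C-i\beta I)z\|\ge r\varepsilon/4. \tag{9}$$

Thus every $C(a)$ is bounded below. If $A$ is a gradient, then $C(a)$ has no approximate eigenvalue on the imaginary axis. Every boundary point of the spectrum is an approximate eigenvalue, and the axis is connected and unbounded. Hence the axis misses the spectrum.

c) ⇒ b). The invertible operators are open and relatively closed among the operators that are bounded below. Since $C(\cdot)$ is continuous and $H$ is connected, b) follows.

For the other implications, put $\Phi=A+\rho\,\partial f$ and $c=r-\rho m$. The map $\Phi$ is upper continuous. For $u\in\Phi(x)$ and $v\in\Phi(y)$,

$$\langle u-v,\eta(x,y)\rangle\ge c\|x-y\|^2,\qquad\|u-v\|\ge\frac c\tau\|x-y\|. \tag{10}$$

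a) ⇒ c). It suffices to show that $C(a)^*$ is injective. Suppose that $C(a)^*w=0$ with $\|w\|=1$. Choose $u_0\in\Phi(a)$ maximizing $\langle\cdot,w\rangle$. For $s>0$, choose $x_s$ with $u_0+sw\in\Phi(x_s)$. By (10), $x_s\to a$ as $s\downarrow0$. For small $s$, (2) and (10) give

$$c\|x_s-a\|^2\le s\langle w,\eta(x_s,a)\rangle\le sL\|x_s-a\|^2.$$

So $x_s=a$ for small $s$, contrary to the choice of $u_0$.

b) ⇒ a). The range of $\Phi$ is closed by (10). We prove that it is open by a proximal point iteration.

Fix $u_0\in\Phi(a)$. Choose an open ball $U$ about $a$ on which $\Phi$ is bounded, (2) holds, $C(\cdot)$ is $L$-Lipschitz, and $\|C(x)^{-1}\|\le L$. For $\|z-u_0\|\le1$, define

$$V(x)=C(x)^*(\Phi(x)-z),\qquad x\in U.$$

Let $p=C(x)^*(u-z)$ and $q=C(y)^*(v-z)$, where $u\in\Phi(x)$ and $v\in\Phi(y)$. Then

$$\begin{aligned}\langle p-q,x-y\rangle&=\langle u-v,C(y)(x-y)\rangle+\langle u-z,(C(x)-C(y))(x-y)\rangle\\&\ge\big(c-2L^2(\|p\|+\|q\|)\big)\|x-y\|^2.\end{aligned} \tag{11}$$

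Hence $V+\lambda I$ is monotone on $U$ for some $\lambda>0$ independent of $z$. Let $W$ be a maximal monotone extension of $V+\lambda I$. By Lemma 2.1, $\tilde V=W-\lambda I$ agrees with $V$ on $U$. With $s=1/(2\lambda)$, Minty's theorem shows that $J=(I+s\tilde V)^{-1}$ is everywhere defined and $2$-Lipschitz.

Put $p_0=C(a)^*(u_0-z)$ and $x_{-1}=a+sp_0$. For $n\ge0$, let

$$x_n=Jx_{n-1},\qquad p_n=(x_{n-1}-x_n)/s\in\tilde V(x_n).$$

Then $x_0=a$ and $\|p_{n+1}\|\le2\|p_n\|$. Set $\vartheta=(1+sc/2)^{-1}$. Take $z$ so close to $u_0$ that $12L^2\|p_0\|\le c$ and $2s\|p_0\|/(1-\vartheta)$ is less than the radius of $U$.

Suppose that $\|p_j\|\le\vartheta^j\|p_0\|$ for all $j\le n$. Then $x_0,\dots,x_{n+1}$ lie within $2s\|p_0\|/(1-\vartheta)$ of $a$, and (11) gives

$$\langle p_n-p_{n+1},sp_{n+1}\rangle\ge\tfrac c2\|sp_{n+1}\|^2.$$

Thus $\|p_{n+1}\|\le\vartheta\|p_n\|$. By induction, $p_n\to0$ geometrically and $x_n$ converges to some $x\in U$. Upper continuity gives $0\in V(x)$, so $z\in\Phi(x)$. The range is therefore open, closed and nonempty, and it equals $H$. $\square$

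**Corollary 3.2.** Let $\eta$, $A$ and $f$ be as in Theorem 3.4. Suppose that $\partial f$ is $(A,\eta,m)$-maximal monotone, or that $A$ is a gradient, or that $\dim H<\infty$. Then $\partial f(x)$ is a $C(x)^*$-box for every $x$. If also $r>m$, then $A+\partial f$ is $(A,\eta,m)$-maximal monotone.

*Proof.* In each case every $C(x)$ is invertible. In finite dimensions this follows from (9) with $\beta=0$. Now apply Theorem 3.1. For the last assertion, apply Theorem 3.4 to

$$A+\rho(A+\partial f)=(1+\rho)\Big(A+\frac\rho{1+\rho}\,\partial f\Big).\qquad\square$$

**Remark 3.2.** 1) The assertion of [2, Example 2.1] needs an additional hypothesis. Let $S$ be the right shift on $\ell^2$, and take $A=S$, $\eta(x,y)=S(x-y)$ and $f=0$. The monotonicity assumptions hold with $r=1$ and any $m<1$, but no multiple of $S$ is onto.

2) For linear $A$ and linear $\eta$, the spectral conclusion of Theorem 3.4 is part of the inertia theory of Ostrowski and Schneider [16] and Cain [17]. Here $A$ may be any continuous gradient.

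3) That conclusion fails for kernels of class $C^{1,\gamma}$, for every $\gamma\in(0,1)$. On $\mathbb R$, put $w(s)=\min\{1,|s|^\gamma\}$, $\eta(x,y)=\int_y^xw$ and $A(x)=\int_0^x1/w$. By the Cauchy–Schwarz inequality, $A$ is $1$-strongly $\eta$-monotone. However, $\eta$ has derivative $0$ at the origin.

## 4. Conclusions

Where the kernel has an invertible derivative $C$, the values of a relaxed $\eta$-monotone Clarke subdifferential are $C^*$-boxes. For linear kernels, all such boxes occur. A strict derivative without real spectrum forces the function to have a Hölder continuous gradient.

For regular Lipschitz kernels and continuous strongly $\eta$-monotone $A$, the existence of the resolvent $(A+\rho\,\partial f)^{-1}$ on all of $H$, for $\rho m<r$, is decided by the derivative of the kernel at one point. It is automatic when $A$ is a gradient. Kernels without a derivative are not covered by these results.
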